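\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\newtheorem{rmk}{Remark}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Per-Output Rates for the Synthesis of Latent Gaussian Trees with Observed Leaves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the layered synthesis of a latent Gaussian tree, every output is driven by the same codeword indices. We ask how many bits an output must receive if a coordinator may send each output its own message, the total variation error being required to vanish. For trees with $k$ latent nodes whose observables are leaves, we construct a code that meets the cut-set bound within a factor $O(\sqrt{1+\log k})$ at all non-dominant outputs simultaneously. An output is dominant if it says more about its parent than all other outputs together. The factor depends neither on the number of outputs nor on the correlations. For a star with $n$ leaves and equal edge correlations $\rho\le 1/2$, the optimal rate per output is therefore of order $\min\{\sqrt n\rho^2,\rho\}$. In contrast, any scheme in which the outputs read fixed subsets of independent sources needs an average rate of $(1-o(1))n\rho^2/2$ when $n\rho^2\to0$, which is the rate of layered synthesis. The saving comes from a sparse superposition code addressed by a hierarchy of random signs, of which each output receives a thin random subtree. An example shows that the restriction to non-dominant outputs cannot be dropped.
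\end{abstract}

\section{Introduction}

Suppose that $n$ separate terminals are to produce sequences that look like independent samples of a Gaussian vector $\mathbf X=(X_1,\dots,X_n)$. Private noise is free, but dependence between terminals has to be paid for in bits. Moharrer, Wei, Amariucai and Deng \cite{layered} studied this task when $\mathbf X$ is the observed part of a \textit{latent Gaussian tree}. Their scheme selects a codeword for the latent nodes and one for the correlation signs, and adds independent noise at each output. When the observables are leaves, the two indices have total rate
\begin{align}\label{eq:layered}
R_{\rm lay}=\frac12\log\frac{\det\Sigma_{\mathbf x}}{\prod_i(1-\rho_i^2)},
\end{align}
where $\rho_i$ is the correlation of $X_i$ with its parent. No converse is claimed in \cite{layered}.

Each output of that scheme needs both indices in full, however weakly it is tied to the others. We study how far this load can be reduced. The source of randomness, which we call the \textit{coordinator}, may send a different message to each terminal, and we count the bits that each terminal receives.

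\subsection{Motivating Case Study}

Take the \textit{homogeneous star} $X_i=\rho Y+\sqrt{1-\rho^2}Z_i$, with $Y,Z_1,\dots,Z_n$ independent standard Gaussians. Here
\begin{align}\label{eq:starlay}
R_{\rm lay}=\frac12\log\Big(1+\frac{n\rho^2}{1-\rho^2}\Big).
\end{align}
This equals Wyner's common information of $\mathbf X$ \cite{xu}, so a single common message cannot do better. With separate messages, the coordinator could instead draw $Y^N$ and synthesize each channel $Y\to X_i$ on its own, at rate $\artanh\rho$ \cite{cuff}. For small $\rho$, the better of the two schemes has rate of order $\min\{n\rho^2,\rho\}$.

We show that the optimal order is $\min\{\sqrt n\rho^2,\rho\}$. At $\rho=1/n$, for instance, both schemes have rate of order $n^{-1}$, and the optimum has order $n^{-3/2}$.

The idea is to write the latent sequence as a sum of about $n\rho^2N$ small pieces. Each terminal receives a random fraction $\theta\approx n^{-1/2}$ of them and scales their sum by $1/\theta$. Two terminals share a fraction $\theta^2$ of the pieces, so their covariance is correct. Each terminal offsets its excess variance by adding less noise.

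The difficulty is to make the whole joint law Gaussian. The pieces must come from a dictionary so large that the outputs reveal almost nothing about it, and yet a piece must cost only a constant number of bits. We achieve both by addressing the pieces through a tree of random signs. Each address is long, but the addresses sent to one terminal overlap heavily.

\subsection{Related Works}

Synthesis from a common index goes back to Wyner \cite{wyner}, and its main tool, soft covering, was developed in \cite{han,cuff}. Latent Gaussian trees are treated in \cite{layered,treestruct}, and recent work on exact synthesis of a Gaussian pair appears in \cite{yu}.

Synthesis with a separate rate on each link belongs to the theory of strong coordination \cite{coord}. Vellambi, Kliewer and Bloch \cite{vkb} solve line networks without common randomness when the outputs form a Markov chain along the line. Kurri, Prabhakaran and Sarwate \cite{kps} let terminals read fixed subsets of independent sources, and for finite alphabets they characterize the rates when the coordinator does not see those sources. Broadcast channel synthesis with a common message is studied in \cite{managoli}. We know of no earlier scheme that improves on the order $\min\{n\rho^2,\rho\}$ for the star.

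Our construction borrows several ideas. Sums of Gaussian dictionary entries are the sparse superposition codes of Joseph and Barron \cite{jb}. Addressing a codeword by a path in a tree is the principle of hierarchical codes; see \cite{merhav}. Bounding a Gaussian mixture through an exponential moment of the overlap of two random sets is standard in detection theory, as in \cite{trail}, which builds on \cite{bpp}. We split the latent tree by nested dissection \cite{george}. Our bound for fixed subsets uses the decomposition of Efron and Stein \cite{es} and is close in spirit to the covariance tests of \cite{kela}.

\subsection{Contributions}

All results concern trees whose observables are leaves.

$\bullet$ We give a code that synthesizes a rank-one covariance $vv^T$, up to a diagonal term and in unit noise, at rate $O(|v_i|\,\|v\|)$ for terminal $i$ (Theorem \ref{thm:rankone}).

$\bullet$ For a tree with $k$ latent nodes, we meet the cut-set bound within a factor $230\sqrt{1+\log_2k}$ at all non-dominant outputs simultaneously (Theorem \ref{thm:main}). For stars without a dominant output, this determines the rate region within a universal constant factor.

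$\bullet$ We bound the rate of every scheme that reads fixed subsets of independent sources (Theorem \ref{thm:fixed}). On the homogeneous star with $n\rho^2\to0$, the scheme of \cite{layered} is asymptotically optimal in this class, while its rate exceeds the unrestricted optimum by a factor of order $\sqrt n$.

$\bullet$ We show that one dominant output can force a loss of order $n^{1/4}$ against the cut-set bound (Example \ref{ex:dominant}).

\subsection{Paper Organization}

Section \ref{sec:form} sets up the model. Section \ref{sec:lower} gives the lower bounds, and Section \ref{sec:ach} gives the code and its rates. Section \ref{sec:conc} lists what remains open. Longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:form}

\subsection{The signal model}

The latent vector $\mathbf Y=(Y_1,\dots,Y_k)$ is a centered Gaussian vector with unit variances. It is Markov on a tree $\mathcal T$, with edge correlations in $(-1,1)$. There are $n\ge2$ outputs,
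\begin{align}\label{eq:model}
X_i=\rho_iY_{p(i)}+\sqrt{1-\rho_i^2}\,Z_i,\qquad|\rho_i|<1,
\end{align}
where $p(i)$ is the parent of output $i$ and the $Z_i$ are standard Gaussians, independent of each other and of $\mathbf Y$. The covariance of $\mathbf X$ is $\Sigma_{\mathbf x}$. The sign of a latent node is invisible in $\mathbf X$, and a terminal can flip its own sign. We may therefore assume that all edge correlations, including the $\rho_i$, are nonnegative.

Let $\tau$ be the \textit{tree-depth} of $\mathcal T$. This is the least number of rounds needed to delete all nodes, if each round deletes one node from each remaining component. Deleting centroids gives $\tau\le1+\log_2k$. If $\mathcal T$ can be rooted so as to have $L$ levels, then also $\tau\le L$. A star has $\tau=1$.

Write $\mathbf X_{-i}$ for the outputs other than $X_i$, and set
\begin{align}
b_i^2=\Var\big(E[Y_{p(i)}|\mathbf X_{-i}]\big),\quad r_i=\rho_ib_i,\quad C_i=\artanh r_i .
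\end{align}
Thus $r_i$ is the multiple correlation of $X_i$ with $\mathbf X_{-i}$. Output $i$ is \textit{dominant} if $\rho_i>b_i$. If $i\ne j$ have the same parent, then $b_i\ge\rho_j$. Hence each latent node has at most one dominant output.

\subsection{Synthesis with separate messages}

Logarithms are natural and rates are in nats. In a code of length $N$, the coordinator draws finite-valued messages $(M_1,\dots,M_n)$ from a joint law of its choice. Terminal $i$ produces $\hat X_i\in\mathbb R^N$ from $M_i$ and its private randomness. There is no other shared randomness.

A tuple $R=(R_1,\dots,R_n)$ is \textit{achievable} for a covariance $\Sigma$ if there are codes in which $M_i$ takes at most $e^{N(R_i+o(1))}$ values and
\begin{align}
\big\|P_{\hat X_1,\dots,\hat X_n}-\mathcal N(0,\Sigma)^{\otimes N}\big\|_{TV}\to0 .
\end{align}
The achievable tuples form a closed set $\mathcal R(\Sigma)$. It suffices to construct codes whose lengths are the multiples of a fixed integer, since extra symbols can be discarded.

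A code has \textit{fixed access} if there are independent finite-valued sources $W_1,W_2,\dots$ and nonrandom sets $\mathcal I_i$ with $M_i=(W_s)_{s\in\mathcal I_i}$. The sources, the sets and the codebooks are arbitrary and may depend on $N$. The scheme of \cite{layered} for the observables has fixed access, with two sources that all terminals read.

We say that a matrix $Q\succeq0$ is \textit{covered} at rates $R$ if $R$ is achievable for $I+Q$ by codes of the form $\hat X_i=U_i+Z_i$. Here $U_i$ is a function of $M_i$, and $Z_i\sim\mathcal N(0,I_N)$ is private noise.

We use the soft covering lemma in the following form \cite{han}, \cite[Sec.~VII]{cuff}. Let $W,V$ be random vectors and let $R_0>I(W;V)$. Then there are lists of $\lceil e^{mR_0}\rceil$ sequences $w^m$ such that a uniformly chosen sequence, sent through $P_{V|W}^{\otimes m}$, gives an output whose total variation distance from $P_V^{\otimes m}$ tends to zero. The following consequences are standard, and Appendix \ref{app:tools} proves them.

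\begin{lem}\label{lem:tools}
{\it
(a) $\mathcal R(\Sigma)+\mathcal R(\Sigma')\subseteq\mathcal R(\Sigma+\Sigma')$. Rescaling outputs and adding a nonnegative diagonal matrix cost no rate.

(b) If $Q$ and $Q'$ are covered at rates $R$ and $R'$, then $Q+Q'$ is covered at rates $R+R'$.

(c) Every $Q\succeq0$ is covered at rates $R_i=\frac12\tr Q$.

(d) Let $\sigma>0$ and $R_i'=\arsinh(\sqrt{\Sigma_{ii}}/\sigma)$. Then $R'\in\mathcal R(\Sigma+\sigma^2I)$. Also, if $R\in\mathcal R(\Sigma)$, then replacing the single entry $R_i$ by $R_i'$ gives a tuple in $\mathcal R(\Sigma+\sigma^2e_ie_i^T)$.
}
\end{lem}

\section{Lower Bounds on Per-Output Rates}\label{sec:lower}

\subsection{Arbitrary codes}

Given $M_i$, the output of terminal $i$ is independent of all other outputs. Wyner's converse for a Gaussian pair therefore gives the \textit{cut-set bound} $R_i\ge C_i$. Appendix \ref{app:lower} proves this known bound under total variation, together with a second constraint.

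\begin{lem}\label{lem:outer}
{\it
Every $R\in\mathcal R(\Sigma_{\mathbf x})$ satisfies $R_i\ge C_i$ for all $i$, and $\Sigma_{\mathbf x}\succeq\diag(e^{-2R_1},\dots,e^{-2R_n})$.
}
\end{lem}

For the homogeneous star,
\begin{align}\label{eq:starr}
r_i=\rho^2\sqrt{\frac{n-1}{1+(n-2)\rho^2}} .
\end{align}

\subsection{Codes with fixed access}

Fixed access leads to a bound that can be much larger. It is also proved in Appendix \ref{app:lower}. For a matrix, $\|\cdot\|$ denotes the operator norm.

\begin{thm}\label{thm:fixed}
{\it
If $R$ is achievable for $\Sigma_{\mathbf x}$ by codes with fixed access, then
\begin{align}\label{eq:fixed}
\frac1n\sum_iR_i\ \ge\ \frac{\sum_{i\ne j}|(\Sigma_{\mathbf x})_{ij}|}{2(n-1)\|\Sigma_{\mathbf x}\|}.
\end{align}
}
\end{thm}

\begin{rmk}\label{rmk:fixed}
For the homogeneous star put $x=n\rho^2/(1-\rho^2)$. The bound \eqref{eq:fixed} equals $x/(2+2x)$, and $R_{\rm lay}=\frac12\log(1+x)$. Their ratio tends to one as $n\rho^2\to0$. In this regime, no choice of codebooks, sign laws or additional sources improves \cite{layered} to first order while access remains fixed.
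\end{rmk}

\section{Achievable Rates from Layered Sign Codes}\label{sec:ach}

\subsection{The basic case: a single latent node}

Let $v\in\mathbb R^n$ have positive entries. Choose integers $d_i\ge0$ such that $\theta_i=4^{-d_i}$ satisfies $\theta_i\ge v_i/\|v\|$. Put $\lambda=2\|v\|^2$ and $\beta_i=v_i^2/(\lambda\theta_i^2)$, so that
\begin{align}\label{eq:beta}
\beta_i\le\tfrac12,\qquad\sum_i\beta_i\theta_i^2=\tfrac12 .
\end{align}

Fix an integer $\ell>\max_id_i$. A \textit{code tree} is a complete $8$-ary tree of height $\ell$, unrelated to $\mathcal T$. Its leaves have height $0$ and are called \textit{atoms}. It carries three independent kinds of random data.

\textit{Signs.} Each node has an independent uniform label in $\{-1,1\}^4$. The \textit{address} $B(a)$ of an atom $a$ is the list of labels on the path from the root to $a$, both ends included.

\textit{Dictionary.} For every atom $a$ and every possible address $b$, the dictionary $\mathcal G$ contains an independent vector $g(a,b)\sim\mathcal N(0,I_N/N)$.

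\textit{Subtrees.} The subtree of terminal $i$ retains all nodes of height at least $d_i$. Each retained node of height between $1$ and $d_i$ retains one of its first four children and one of its last four. All choices are uniform and independent, also across terminals. Let $T_i$ be the set of retained atoms. Then $|T_i|=\theta_i8^\ell$, and each atom belongs to $T_i$ with probability $\theta_i$.

Terminal $i$ is told its subtree and the labels on it. Given the dictionary, it can form
\begin{align}\label{eq:u}
u_i=\sqrt{\beta_i}\sum_{a\in T_i}g(a,B(a)).
\end{align}
The subtree has at most $\theta_i8^\ell2^{-j}$ nodes of height $j$. Each node costs four bits for its label and at most two for its position. The description therefore takes at most
\begin{align}\label{eq:bits}
12\,\theta_i8^\ell\ \text{bits}.
\end{align}
This is twelve bits per retained atom, however large $\ell$ is.

The next lemma, proved in Appendix \ref{app:hide}, says that the noisy outputs of all terminals together reveal less than one nat about the dictionary, again however large $\ell$ is.

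\begin{lem}\label{lem:hide}
{\it
Let $u=(u_1,\dots,u_n)$, and let $Z$ be an independent $n\times N$ array of independent standard Gaussians. For fixed $v$, $(\theta_i)$ and $\ell$, and all large $N$, we have $I(\mathcal G;u+Z)<1$.
}
\end{lem}

\begin{rmk}
Retaining two children out of eight serves two purposes. Since $2>1$, the subtree branches, and the upper labels are shared by many atoms. Since $2^2<8$, the intersection of two independent subtrees is a subcritical branching process. The first property gives \eqref{eq:bits}, and the second underlies Lemma \ref{lem:hide}.
\end{rmk}

The full code adds the signals of about $\lambda N8^{-\ell}$ independent code trees. The coordinator draws the subtrees conditionally on prescribed sizes for their pairwise intersections. Averaged over the dictionaries, the outputs are then exactly Gaussian. By Lemma \ref{lem:hide} and soft covering, a common index of rate $O(\lambda8^{-\ell})$ can replace this average. Appendix \ref{app:rankone} gives the details and proves the following.

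\begin{thm}\label{thm:rankone}
{\it
Let $v$ have positive entries, and let $\theta_i\in\{1,\frac14,\frac1{16},\dots\}$ satisfy $\theta_i\ge v_i/\|v\|$. For every $\delta>0$, the matrix
\begin{align}
vv^T+\diag\big(v_i^2(\theta_i^{-1}-1)\big)+\delta I
\end{align}
is covered at rates $R_i=17\,\theta_i\|v\|^2+(n+1)\delta$.
}
\end{thm}

\begin{ex}
Consider the homogeneous star with $n$ a power of $16$ and $0<\sqrt n\rho^2<1$. Take $\theta_i=n^{-1/2}$ and $v_i^2=(1+\delta)\rho^2/(1-\sqrt n\rho^2)$. The outputs then have pairwise correlation $\rho^2$. After rescaling and letting $\delta\to0$, each terminal needs rate at most $17\sqrt n\rho^2/(1-\sqrt n\rho^2)$. For $n\rho^2\le1$, the total number of signs per symbol has the same order as \eqref{eq:starlay}, but each terminal sees only a fraction $O(n^{-1/2})$ of them.
\end{ex}

\subsection{The case with several latent nodes}

For a general tree we split the latent signal into its posterior mean given $\mathbf X$ and a residual. The covariance of the posterior mean is synthesized one link at a time. The residual covariance is a sum of nonnegative rank-one matrices, at most $\tau$ of which involve any given output, and Theorem \ref{thm:rankone} applies to each. Appendix \ref{app:main} carries this out.

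\begin{thm}\label{thm:main}
{\it
For every latent Gaussian tree of the form \eqref{eq:model}, the rates
\begin{align}
R_i=230\sqrt\tau\,\artanh\big(\max\{r_i,\rho_i^2\}\big),\quad i=1,\dots,n,
\end{align}
are simultaneously achievable. At every non-dominant output this rate is $230\sqrt\tau\,C_i$.
}
\end{thm}

Together with Lemma \ref{lem:outer} and \eqref{eq:starr}, this gives the following. Inequalities between tuples are entrywise, and $C=(C_1,\dots,C_n)$.

\begin{cor}\label{cor:region}
{\it
If no output is dominant, then
\begin{align*}
\{R\ge230\sqrt\tau\,C\}\subseteq\mathcal R(\Sigma_{\mathbf x})\subseteq\{R\ge C\}.
\end{align*}
For every homogeneous star, the least rate achievable at all terminals at once lies between $C_1$ and $230\,C_1$. For $\rho\le1/2$ it is within universal constant factors of $\min\{\sqrt n\rho^2,\rho\}$.
}
\end{cor}

In particular, for $0<\rho\le1/2$ and $n\rho^2\le1$, the rate \eqref{eq:starlay} exceeds the optimal per-output rate by a factor of exact order $\sqrt n$.

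\subsection{The case with a dominant output}

Corollary \ref{cor:region} fails without its hypothesis, even for stars.

\begin{ex}\label{ex:dominant}
Take a star with $\rho_1=1/2$ and $\rho_2=\dots=\rho_n=2\gamma$, and let $\gamma\to0$ with $n$ fixed. Then $C_1\sim\gamma\sqrt{n-1}$ and $C_j\sim\gamma$ for $j\ge2$. Suppose that, for a fixed $t$, the tuple $tC$ is achievable for arbitrarily small $\gamma$. Since $e^{-x}\ge1-x$, Lemma \ref{lem:outer} gives
\begin{align*}
\Sigma_{\mathbf x}-I+2t\diag(C_1,\dots,C_n)\succeq0 .
\end{align*}
Divide by $\gamma$ and pass to the limit. The limiting matrix has diagonal $(2t\sqrt{n-1},2t,\dots,2t)$, ones in the rest of its first row and column, and zeros elsewhere. Its Schur complement gives $4t^2\sqrt{n-1}\ge n-1$. Hence $t\ge\frac12(n-1)^{1/4}$.
\end{ex}

\section{Conclusion}\label{sec:conc}

On a homogeneous star with $n\rho^2\to0$, layered synthesis is asymptotically optimal among schemes with fixed access. Sending each output a random part of the common signs lowers its rate by a factor of order $\sqrt n$, and no code saves more in order. The same construction approximates the rate region of every tree with observed leaves and no dominant output within a factor $O(\sqrt\tau)$.

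The constants are not optimized, so the gain appears only for large $n$. We do not know whether the factor $\sqrt\tau$ is necessary. We have also not determined the trade-off created by dominant outputs, or treated observables at internal nodes.

\begin{thebibliography}{99}
\bibitem{layered} A. Moharrer, S. Wei, G. T. Amariucai, and J. Deng, ``Layered synthesis of latent Gaussian trees,'' arXiv:1608.04484, 2016.
\bibitem{xu} G. Xu, W. Liu, and B. Chen, ``A lossy source coding interpretation of Wyner's common information,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 2, 2016.
\bibitem{cuff} P. Cuff, ``Distributed channel synthesis,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 11, 2013.
\bibitem{wyner} A. D. Wyner, ``The common information of two dependent random variables,'' \emph{IEEE Trans. Inf. Theory}, vol. 21, no. 2, 1975.
\bibitem{han} T. S. Han and S. Verd\'u, ``Approximation theory of output statistics,'' \emph{IEEE Trans. Inf. Theory}, vol. 39, no. 3, 1993.
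\bibitem{treestruct} A. Moharrer, S. Wei, G. T. Amariucai, and J. Deng, ``Tree structured synthesis of Gaussian trees,'' arXiv:1701.04873, 2017.
\bibitem{yu} L. Yu, ``Exact common information and exact channel synthesis for correlated Gaussian sources,'' arXiv:2608.26012, 2026.
\bibitem{coord} P. Cuff, H. Permuter, and T. Cover, ``Coordination capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 9, 2010.
\bibitem{vkb} B. N. Vellambi, J. Kliewer, and M. R. Bloch, ``Strong coordination over multi-hop line networks,'' arXiv:1602.09001, 2016.
\bibitem{kps} G. R. Kurri, V. M. Prabhakaran, and A. D. Sarwate, ``Coordination through shared randomness,'' arXiv:1908.08407, 2019.
\bibitem{managoli} M. A. Managoli and V. M. Prabhakaran, ``Broadcast channel synthesis from shared randomness,'' arXiv:2405.05211, 2024.
\bibitem{jb} A. Joseph and A. R. Barron, ``Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 5, 2012.
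\bibitem{merhav} N. Merhav, ``The generalized random energy model and its application to the statistical physics of ensembles of hierarchical codes,'' arXiv:0712.4209, 2007.
\bibitem{trail} E. Arias-Castro, E. J. Cand\`es, H. Helgason, and O. Zeitouni, ``Searching for a trail of evidence in a maze,'' \emph{Ann. Statist.}, vol. 36, no. 4, 2008.
\bibitem{bpp} I. Benjamini, R. Pemantle, and Y. Peres, ``Unpredictable paths and percolation,'' \emph{Ann. Probab.}, vol. 26, no. 3, 1998.
\bibitem{george} A. George, ``Nested dissection of a regular finite element mesh,'' \emph{SIAM J. Numer. Anal.}, vol. 10, no. 2, 1973.
\bibitem{es} B. Efron and C. Stein, ``The jackknife estimate of variance,'' \emph{Ann. Statist.}, vol. 9, no. 3, 1981.
\bibitem{kela} A. Kela, K. von Prillwitz, J. \AA berg, R. Chaves, and D. Gross, ``Semidefinite tests for latent causal structures,'' \emph{IEEE Trans. Inf. Theory}, vol. 66, no. 1, 2020.
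\end{thebibliography}

\appendices

\section{Proof of Lemma \ref{lem:tools}}\label{app:tools}

For (a), run two codes independently and add their outputs. Rescaling and adding private noise are local operations.

For (b), let $U,U'$ be the signals of two independent codes. Let $G,G'$ be independent Gaussian arrays whose columns are i.i.d.\ with covariances $Q,Q'$. Adding an independent array does not increase total variation. Hence $U+U'+Z$ is within $o(1)$ of $G+U'+Z$, which is within $o(1)$ of $G+G'+Z$.

For (c), apply soft covering to $W\sim\mathcal N(0,Q)$ and $V=W+Z$, and send the index to every terminal. Here $I(W;V)=\frac12\log\det(I+Q)\le\frac12\tr Q$.

For (d), the case $\Sigma_{ii}=0$ is trivial. Otherwise let $S\sim\mathcal N(0,\Sigma_{ii})$ and $S'=S+\sigma Z$. Their correlation $r$ satisfies $\artanh r=R_i'$. There is a Gaussian $W$, having correlation $\sqrt r$ with each of them, given which they are independent. It has $I(W;S,S')=\artanh r$.

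Soft covering now gives an index $M$, of any larger rate, and two sequences that are independent given $M$ and jointly close to $(S^N,S'^N)$. Given an input $s^N$, let the coordinator draw $M$ from its conditional law given that the first sequence is $s^N$. Let the terminal draw the second sequence given $M$. Averaged over a Gaussian input, the total variation distance between this channel and the ideal one tends to zero.

For the first claim, the coordinator draws from $\mathcal N(0,\Sigma)^{\otimes N}$ and uses such a channel for each terminal. For the second, it runs terminal $i$ of the given code itself and feeds the result to the channel. In both cases the errors add.

\section{Proofs of Lemma \ref{lem:outer} and Theorem \ref{thm:fixed}}\label{app:lower}

Write $\Sigma=\Sigma_{\mathbf x}$ and take codes achieving $R$. Let each terminal replace its output by zero if its squared length exceeds $2N$. This changes no message, and the error still vanishes.

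For random sequences of length $N$, use the inner product $\langle F,G\rangle_N=\frac1NE\sum_tF_tG_t$. Couple $\hat X$ with an array $X\sim\mathcal N(0,\Sigma)^{\otimes N}$ so that $P(\hat X\ne X)\to0$. The truncation and the Cauchy--Schwarz inequality give $\|\hat X_j-X_j\|_N\to0$.

Let $\mu^i_j=E[\hat X_j|M_i]$. Pass to a subsequence along which, for each $i$, the Gram matrix of $\mu^i_1,\dots,\mu^i_n$ converges to some $\Phi^i\succeq0$. The Gram matrices of $\hat X-\mu^i$ and of $X-\mu^i$ then both converge to $\Sigma-\Phi^i$. For any matrix $\Lambda$ of full row rank,
\begin{align*}
H(M_i)\ge I(M_i;\Lambda X)\ge h(\Lambda X)-h(\Lambda X-\Lambda\mu^i).
\end{align*}
The Gaussian maximum entropy bound and the concavity of $\log\det$ yield
\begin{align}\label{eq:rd}
\det\big(\Lambda(\Sigma-\Phi^i)\Lambda^T\big)\ge e^{-2R_i}\det(\Lambda\Sigma\Lambda^T).
\end{align}

\textit{Cut-set bound.} Assume $r_i>0$. Let the two rows of $\Lambda$ select $X_i$ and the unit-variance multiple of $E[X_i|\mathbf X_{-i}]$. Given $M_i$, the sequence $\hat X_i$ is independent of the other outputs, so $\Lambda(\Sigma-\Phi^i)\Lambda^T=\diag(d,d')$ for some $d,d'\in[0,1]$. From $\Phi^i\succeq0$ we get $(1-d)(1-d')\ge r_i^2$. Therefore
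\begin{align*}
\sqrt{dd'}\le1-\sqrt{(1-d)(1-d')}\le1-r_i .
\end{align*}
Now \eqref{eq:rd} gives $(1-r_i)^2\ge e^{-2R_i}(1-r_i^2)$, which is $R_i\ge C_i$.

\textit{Matrix bound.} Put $U_i=\mu^i_i$. The outputs are independent given the messages, so for $i\ne j$,
\begin{align}\label{eq:UU}
\langle U_i,U_j\rangle_N=\langle\hat X_i,\hat X_j\rangle_N\to\Sigma_{ij}.
\end{align}
With $\Lambda=e_i^T$, \eqref{eq:rd} gives $\lim\|U_i\|_N^2\le1-e^{-2R_i}$. Thus $\Sigma-\diag(e^{-2R_i})$ is the limiting Gram matrix of the $U_i$ plus a nonnegative diagonal matrix. This proves Lemma \ref{lem:outer}.

\textit{Fixed access.} With $\Lambda=I$, \eqref{eq:rd} gives
\begin{align}\label{eq:trace}
2R_i\ge-\log\det(I-\Sigma^{-1}\Phi^i)\ge\frac{\tr\Phi^i}{\|\Sigma\|}.
\end{align}
Expand $U_j=\sum_{\mathcal S\subseteq\mathcal I_j}U_{j,\mathcal S}$ in the Efron--Stein decomposition with respect to the independent sources \cite{es}. Components with different sets $\mathcal S$ are orthogonal, and conditioning on $M_i$ keeps exactly those with $\mathcal S\subseteq\mathcal I_i$. Let $n_{\mathcal S}$ be the number of $i$ with $\mathcal S\subseteq\mathcal I_i$, and let $w_{\mathcal S}=\sum_j\|U_{j,\mathcal S}\|_N^2$. Since $\mu^i_j=E[U_j|M_i]$,
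\begin{align*}
\sum_{i,j}\|\mu^i_j\|_N^2=\sum_{\mathcal S}n_{\mathcal S}w_{\mathcal S}.
\end{align*}
For each $\mathcal S$, at most $n_{\mathcal S}$ of the components $U_{j,\mathcal S}$ are nonzero. Hence
\begin{align*}
\sum_{i\ne j}|\langle U_i,U_j\rangle_N|&\le\sum_{\mathcal S}(n_{\mathcal S}-1)w_{\mathcal S}\\
&\le\frac{n-1}n\sum_{\mathcal S}n_{\mathcal S}w_{\mathcal S}.
\end{align*}
By \eqref{eq:UU}, $\sum_i\tr\Phi^i\ge\frac n{n-1}\sum_{i\ne j}|\Sigma_{ij}|$. Summing \eqref{eq:trace} over $i$ proves Theorem \ref{thm:fixed}.

\section{Proof of Lemma \ref{lem:hide}}\label{app:hide}

Let primes denote an independent copy of the labels and subtrees, used with the \textit{same} dictionary. Define
\begin{align*}
\mathcal A=\{a:B(a)=B'(a)\},\quad\Omega=\sum_i\beta_i|T_i\cap T_i'\cap\mathcal A| .
\end{align*}

\textit{Step 1: reduction to the overlap $\Omega$.} Given $\mathcal G$, the density of $u+Z$ relative to the law of $Z$ is the average of $\exp(u\cdot z-|u|^2/2)$ over labels and subtrees, where the dot product runs over all $nN$ entries. The second moment of this density is $E[e^{u\cdot u'}|\mathcal G]$. Two applications of Jensen's inequality give
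\begin{align*}
I(\mathcal G;u+Z)\le E\,D(P_{u+Z|\mathcal G}\|P_Z)\le\log Ee^{u\cdot u'} .
\end{align*}
Fix both copies of the labels and subtrees. There are finitely many possibilities, and their law does not depend on $N$. Then $u\cdot u'=\frac1N\sum_{t=1}^N\zeta_t$, where the $\zeta_t$ are i.i.d.\ copies of a fixed quadratic form in standard Gaussians. By \eqref{eq:u}, $E\zeta_1=\Omega$. The moment generating function of $\zeta_1$ is finite near zero, so $(Ee^{\zeta_1/N})^N\to e^\Omega$. Consequently
\begin{align*}
\limsup_{N\to\infty}I(\mathcal G;u+Z)\le\log Ee^\Omega ,
\end{align*}
and it suffices to prove $Ee^\Omega<e$.

\textit{Step 2: averaging over subtrees.} Fix $\mathcal A$ and one terminal, and drop the index $i$. For a node $x$, let $\mathcal A_x$ be the set of atoms of $\mathcal A$ that equal $x$ or descend from it. If $x$ has height $j\le d$, put
\begin{align*}
F_x=E\big[e^{\beta|T\cap T'\cap\mathcal A_x|}\,\big|\,x\text{ is in both subtrees}\big]-1 .
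\end{align*}
We claim that $F_x\le c_j16^{-j}|\mathcal A_x|$, where
\begin{align*}
c_0=e^\beta-1,\qquad c_j=c_{j-1}(1+2^{-j-2}c_{j-1}).
\end{align*}
For $j=0$ this is an equality. Let $j\ge1$. Both copies choose a given child of $x$ with probability $1/16$. These events are disjoint within each group of four children, and the two groups are independent. So $1+F_x=(1+f_1)(1+f_2)$, where $f_1$ and $f_2$ are the sums of $F_y/16$ over the children $y$ in the two groups. With $f=f_1+f_2$ we obtain $F_x\le f(1+f/4)$. By induction and $|\mathcal A_x|\le8^j$,
\begin{align*}
f\le c_{j-1}16^{-j}|\mathcal A_x|\le2^{-j}c_{j-1},
\end{align*}
and the claim follows.

The recursion gives $1/c_j\ge1/c_{j-1}-2^{-j-2}$. Since $\beta\le1/2$, we have $c_0\le4\beta/3$. Thus $1/c_j\ge\frac3{4\beta}-\frac14\ge\frac1{2\beta}$ for every $j$.

All nodes of height $d$ lie in both subtrees, and the choices below different ones are independent. Multiplying over these nodes and using $16^{-d}=\theta^2$, we get
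\begin{align*}
E\big[e^{\beta|T\cap T'\cap\mathcal A|}\,\big|\,\mathcal A\big]=\prod_x(1+F_x)\le e^{2\beta\theta^2|\mathcal A|}.
\end{align*}
The subtrees of different terminals are independent, so \eqref{eq:beta} gives $E[e^\Omega|\mathcal A]\le e^{|\mathcal A|}$.

\textit{Step 3: averaging over signs.} For a node $x$ of height $j$, let $1+q_j$ be the expectation of $e^{|\mathcal A_x|}$ given that the two labelings agree on the whole path from the root to $x$. Then $q_0=e-1$. The two labels of each child agree independently with probability $1/16$, so
\begin{align*}
1+q_j=(1+q_{j-1}/16)^8\le e^{q_{j-1}/2}.
\end{align*}
Since $e-1<2$, induction gives $q_j\le e-1$ for all $j$. Finally,
\begin{align*}
Ee^\Omega\le Ee^{|\mathcal A|}=1+q_\ell/16<e .
\end{align*}

\section{Proof of Theorem \ref{thm:rankone}}\label{app:rankone}

Let $Q^*=vv^T+\diag(v_i^2(\theta_i^{-1}-1))$. Choose $\ell>\max_id_i$ with $3\lambda8^{-\ell}<\delta$. Take $J=\lceil\lambda N8^{-\ell}\rceil$ independent code trees, indexed by $\alpha$, and put
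\begin{align*}
V=\sum_{\alpha=1}^Ju^\alpha+Z,\qquad\mathbf G=(\mathcal G^1,\dots,\mathcal G^J).
\end{align*}
By \eqref{eq:bits}, the labeled subtrees of terminal $i$ take at most $12\theta_i8^\ell J$ bits. Since $\lambda=2\|v\|^2$ and $24\log2<17$, this is at most $17\theta_i\|v\|^2N$ nats for large $N$.

\textit{Step 1: information about the dictionaries.} The dictionaries are independent, so the chain rule gives $I(\mathbf G;V)=\sum_\alpha I(\mathcal G^\alpha;V,\mathcal G^1,\dots,\mathcal G^{\alpha-1})$. Revealing all data of the other code trees can only increase the term with index $\alpha$, and it turns that term into $I(\mathcal G^\alpha;u^\alpha+Z)$. By Lemma \ref{lem:hide}, $I(\mathbf G;V)\le J$ for large $N$.

\textit{Step 2: fixing the intersections.} Define
\begin{align*}
\kappa_{ij}=\sum_\alpha|T_i^\alpha\cap T_j^\alpha|,\qquad Q(\kappa)_{ij}=\frac{\sqrt{\beta_i\beta_j}\,\kappa_{ij}}N .
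\end{align*}
Given all labels and subtrees, the vectors attached to different atoms are independent with law $\mathcal N(0,I_N/N)$. The conditional law of $V$ is therefore $\mathcal N(0,I+Q(\kappa))^{\otimes N}$. It depends only on $\kappa$, so it is also the law of $V$ given $\kappa$.

We have $\kappa_{ii}/N\to\lambda\theta_i$. For $i\ne j$, the law of large numbers gives $\kappa_{ij}/N\to\lambda\theta_i\theta_j$ in probability. By the definition of $\beta_i$, it follows that $Q(\kappa)\to Q^*$ in probability.

The array $\kappa$ is independent of $\mathbf G$ and takes at most $(8^\ell J+1)^{n^2}$ values. Hence
\begin{align*}
I(\mathbf G;V|\kappa)\le I(\mathbf G;V)+H(\kappa)\le J+O(\log N).
\end{align*}
By Markov's inequality, the values of $\kappa$ for which the conditional information is at most twice this bound have probability at least $1/2$. So for large $N$ there is a value $\kappa^0$ of positive probability with
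\begin{align}\label{eq:kappa}
\|Q(\kappa^0)-Q^*\|\le\delta,\qquad I(\mathbf G;V|\kappa=\kappa^0)<\delta N .
\end{align}
Fix such $N$ and $\kappa^0$.

\textit{Step 3: replacing the random dictionaries.} Consider the channel from $\mathbf G$ to $V$ that draws the labels, draws the subtrees conditionally on $\kappa=\kappa^0$, and adds $Z$. With Gaussian dictionaries at its input, its output is exactly $\mathcal N(0,I+Q(\kappa^0))^{\otimes N}$. By \eqref{eq:kappa} and soft covering, a list of $\lceil e^{mN\delta}\rceil$ input sequences reproduces $m$ independent copies of this law, with vanishing error as $m\to\infty$.

The coordinator picks a uniform entry of the list and sends its index to every terminal. For each of the $m$ blocks, it draws labels and conditioned subtrees, and sends each terminal its own labeled subtrees. The terminal computes its signal from \eqref{eq:u} and adds private noise. Thus $Q(\kappa^0)$ is covered at rates $17\theta_i\|v\|^2+\delta$.

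Finally, $0\preceq Q^*+\delta I-Q(\kappa^0)\preceq2\delta I$. By Lemma \ref{lem:tools}(c), this difference is covered at rates $n\delta$. Lemma \ref{lem:tools}(b) finishes the proof.

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Rescale the outputs so that $\mathbf X=A\mathbf Y+\mathbf Z$. Row $i$ of $A$ has the entry $a_i=\rho_i/\sqrt{1-\rho_i^2}$ in column $p(i)$ and zeros elsewhere. The target covariance is $I+Q$, where $Q=\Cov(A\mathbf Y)$. Split $Q=\Psi+\Gamma$, with
\begin{align*}
\Psi&=\Cov\big(E[A\mathbf Y|\mathbf X]\big)=Q^2(I+Q)^{-1},\\
\Gamma&=\Cov(A\mathbf Y|\mathbf X)=Q(I+Q)^{-1}.
\end{align*}
Then $\Gamma\preceq I$ and $\Gamma^2\preceq\Psi$. Writing $s_i=\sqrt{\Psi_{ii}}$, we obtain
\begin{align}\label{eq:row}
\sum_j\Gamma_{ij}^2\le s_i^2 .
\end{align}

\textit{Step 1: rank-one pieces.} We have $\Gamma=AK^{-1}A^T$, where $K=\Cov(\mathbf Y)^{-1}+A^TA$. The matrix $A^TA$ is diagonal. So $K$ is positive definite, and its off-diagonal entries are nonpositive and supported on the edges of $\mathcal T$. The inverse of such a matrix is entrywise nonnegative: scale $K$ so that $K\preceq I$, and expand $K^{-1}=\sum_{m\ge0}(I-K)^m$.

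Let $y$ be the first node deleted in an optimal deletion order, and let $w^y$ be column $y$ of $K^{-1}$ divided by $\sqrt{(K^{-1})_{yy}}$. By the Schur complement formula, $K^{-1}-w^y(w^y)^T$ is the inverse of $K$ with row and column $y$ removed, padded with zeros. The reduced matrix is block diagonal over the components of $\mathcal T-y$, and each block has the same properties as $K$. Recursion gives $K^{-1}=\sum_yw^y(w^y)^T$ with nonnegative vectors $w^y$, and each latent node lies in the support of at most $\tau$ of them.

Put $v^y=Aw^y$. Then $\Gamma=\sum_yv^y(v^y)^T$, the $v^y$ are nonnegative, and for each $i$ at most $\tau$ of the numbers $v^y_i$ are nonzero. The Cauchy--Schwarz inequality, nonnegativity and \eqref{eq:row} give
\begin{align}
t_i:=\sum_yv_i^y\|v^y\|&\le\Big(\tau\sum_j\sum_y(v_i^yv_j^y)^2\Big)^{1/2}\notag\\
&\le\Big(\tau\sum_j\Gamma_{ij}^2\Big)^{1/2}\le\sqrt\tau\,s_i .\label{eq:t}
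\end{align}

\textit{Step 2: the code.} We synthesize the two terms of
\begin{align*}
I+Q=\big(\Psi+\tfrac14I\big)+\big(\Gamma+\tfrac34I\big)
\end{align*}
separately. By Lemma \ref{lem:tools}(d), the first costs $\arsinh(2s_i)\le2s_i$ at terminal $i$.

For the second, call terminal $i$ \textit{light} if $\sqrt\tau s_i<1/4$, and \textit{heavy} otherwise. Apply Theorem \ref{thm:rankone} to each nonzero vector $\sqrt2v^y$, restricted to its support. At a heavy terminal take $\theta_i=1$. At a light terminal choose $\theta_i$ with
\begin{align*}
v_i^y/\|v^y\|\le\theta_i<4v_i^y/\|v^y\| .
\end{align*}
Combine these codes by Lemma \ref{lem:tools}(b), and divide the outputs by $\sqrt2$. This synthesizes $\Gamma+\frac12I+\Delta$ for a nonnegative diagonal matrix $\Delta$.

A light terminal has $\Delta_{ii}\le t_i+\tau\delta$ and rate at most $136t_i+\tau(n+1)\delta$. By \eqref{eq:t}, $\Delta_{ii}<1/4$ for small $\delta$.

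A heavy terminal has $\Delta_{ii}\le\tau\delta$, which is below $1/20$ for small $\delta$. Its variance is then at most $31/20$. Apply the second part of Lemma \ref{lem:tools}(d) with $\sigma^2=1/5$ to each heavy terminal in turn. Its rate becomes at most $\arsinh\sqrt{31/4}<2$, and $\Delta_{ii}$ increases by $1/5$ and stays below $1/4$.

Private noise now raises the covariance to exactly $\Gamma+\frac34I$. Adding the two codes and letting $\delta\to0$, we achieve
\begin{align}\label{eq:rates}
R_i=\begin{cases}138\sqrt\tau\,s_i,&i\text{ light},\\ \arsinh(2s_i)+2,&i\text{ heavy}.\end{cases}
\end{align}
A heavy terminal has $R_i\le2s_i+8\sqrt\tau s_i$. So $R_i\le138\sqrt\tau s_i$ in both cases.

\textit{Step 3: comparison with the cut-set bound.} Put $\bar r=\max\{r_i,\rho_i^2\}$ and $\bar C=\artanh\bar r\ge\bar r$. Given $Y_{p(i)}$, the observations $X_i$ and $\mathbf X_{-i}$ are independent. Their signal-to-noise ratios $x=a_i^2$ and $x'=b_i^2/(1-b_i^2)$ therefore add, and
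\begin{align*}
\Var\big(E[Y_{p(i)}|\mathbf X]\big)=\frac{x+x'}{1+x+x'}\le\rho_i^2+b_i^2 .
\end{align*}
Multiplying by $a_i^2$ gives
\begin{align}\label{eq:s}
s_i^2\le\frac{\rho_i^4+r_i^2}{1-\rho_i^2}\le\frac{2\bar r^2}{1-\bar r}.
\end{align}

If $\bar r\le1/4$, then $s_i\le\sqrt{8/3}\,\bar r$, and so $R_i\le230\sqrt\tau\,\bar C$.

If $\bar r>1/4$ and $i$ is light, then $R_i<138/4\le138\,\bar C$.

If $\bar r>1/4$ and $i$ is heavy, then \eqref{eq:s} gives
\begin{align*}
2s_i\le\frac{3\bar r}{1-\bar r}\le\frac{6\bar r}{1-\bar r^2}=3\sinh(2\bar C)\le\sinh(6\bar C).
\end{align*}
By \eqref{eq:rates}, $R_i\le6\bar C+2\le14\,\bar C$.

In every case $R_i\le230\sqrt\tau\,\bar C$. At a non-dominant output $r_i=\rho_ib_i\ge\rho_i^2$, so $\bar C=C_i$. This proves the theorem.

\end{document}
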